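\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\Lie}{\operatorname{Lie}}

\title{Sharp Distribution-Free Confidence Using Training Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction that stays unchanged through training is commonly trusted more than one that keeps flipping. This signal needs no test labels, but checkpoints share most of their data, so they may agree merely because they repeat one accident. In this paper, we determine exactly how often that can happen. Consider any learning algorithm that ignores the order of its data, with a checkpoint after each of $T$ i.i.d.\ batches. If each checkpoint errs on a sample with probability at most $p$, then all of them err with probability at most $p(p+1)\cdots(p+T-1)/T!$. The bound holds for every model and data distribution, and it is attained for every $T$ and $p$. It shows that Sparre Andersen's law for random walks is the extreme case among all symmetric statistics. The proof compares chains of sets with cycles of permutations by a dimension count in the free Lie algebra. We also obtain bounds of optimal order for predictions that do flip, a bound on selective error in terms of unlabeled data, and an extension to warm-started training.
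\end{abstract}

\section{Introduction}

A deployed classifier should indicate which of its predictions can be trusted. The softmax output of a deep network does this poorly \citep{guo2017}. Ensembles do better \citep{lakshminarayanan2017}, and when the members are trained on disjoint data the reason is plain: independent models rarely make the same accidental mistake.

Another source of confidence is the sequence of checkpoints that training produces. \citet{moon2020} count how often a sample is classified correctly, which requires its label. \citet{li2023} remove this requirement. Their \emph{training consistency} counts how often consecutive checkpoints agree, and it works well on classification and segmentation with few labels.

However, the link between consistency and correctness has been empirical. The theorem of \citet{li2023} says that a network with small consistency ranking loss ranks samples about as well as consistency does. It leaves open whether consistency itself deserves trust. The argument for ensembles is unavailable, because consecutive checkpoints are almost perfectly dependent, in a way that varies with the model.

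In this paper, we answer the question for all learners that do not depend on the order of their data, when checkpoints are taken as the labeled set grows. We prove that \emph{$T$ nested checkpoints are no more likely to be unanimously wrong than a certain ensemble of about $\ln T$ models trained on disjoint data}. The ensemble is formed by splitting the data along the cycles of a random permutation. In particular, if every checkpoint is at least as good as a coin toss on a sample, then
\begin{equation}\label{eq:half}
\PP(\text{all $T$ checkpoints are wrong})\le \binom{2T}{T}4^{-T}\le\frac{1}{\sqrt{\pi T}} .
\end{equation}
There is no complexity term, and no smoothness, stability or calibration assumption. The first inequality is an equality for the nearest-neighbor rule on random labels. A consistent error is therefore either rare or systematic, meaning that at some stage the learner makes it on most training sets.

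The main challenge is that an arbitrary learner has no additive structure, on which the classical fluctuation theory rests. We replace that structure by a \emph{chain--cycle inequality}, valid for every family of sets (Thm.~\ref{thm:cc}). It gives our main result (Thm.~\ref{thm:main}). It also shows that the arcsine law has the largest moments for the number of wrong checkpoints (Thm.~\ref{thm:agree}), and it determines what a given number of flips certifies (Thm.~\ref{thm:flips}). We apply these results to selective classification with unlabeled data, and extend them to warm-started training that gradually forgets the order of old data.

\myparagraph{Related work.}
Scores built from training dynamics include forgetting events \citep{toneva2019} and disagreement with the final checkpoint \citep{rabanser2025}. \citet{jiang2021} study the accuracy on one sample as a function of training set size, which is the quantity in which our bounds are expressed. Existing theory for agreement mostly concerns independent runs. \citet{nakkiran2020} relate disagreement to test error for nearest neighbors, and \citet{jiang2022} do so for calibrated ensembles. \citet{kuchibhotla2024} build confidence regions from median-unbiased estimates on disjoint splits. Our hypothesis is of the same kind as theirs, but our splits are nested.

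The right side of our main bound is the formula of \citet{andersen1954} for the probability that a random walk stays positive. \citet{spitzer1956} explained it through cycles of permutations. Its connection with factorizations of free monoids and bases of free Lie algebras is also classical \citep{foata1971,viennot1978,reutenauer1993}. These identities use the fact that two groups of data with the same sign keep that sign when merged. General learners lack this property. To our knowledge, it has not been observed that the formula remains an upper bound without it.

\section{Consistency -- a Certificate of Confidence}\label{sec:setup}

We first fix the training model. We then look at two very different learners that obey the same law, which the next section shows to be extremal.

\myparagraph{Definition: checkpoints and their consistency.}
The labeled data form $T\ge2$ batches $Z_1,\dots,Z_T$, which are i.i.d.\ unless stated otherwise. A batch may be one example or a large shard. Fix an unlabeled sample $x$, and let $\hat y^t\in\{1,\dots,K\}$ be its predicted label after $t$ batches. Anything else shared by the checkpoints, such as an unlabeled pool, pretrained weights or a common random seed, is held fixed. The consistency of \citet{li2023}, the number of flips, and the agreement with the final prediction are
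\[
c=\frac1{T-1}\sum_{t=1}^{T-1}\one\{\hat y^t=\hat y^{t+1}\},\qquad
F=(T-1)(1-c),\qquad
g=\frac1T\sum_{t=1}^T\one\{\hat y^t=\hat y^T\}.
\]

\begin{definition}
Training is \emph{order-free} if, given all the batches, $\hat y^1,\dots,\hat y^T$ are independent and the law of $\hat y^t$ is a symmetric measurable function of $(Z_1,\dots,Z_t)$.
\end{definition}

For a deterministic learner, this only says that permuting the batches seen so far does not change the prediction. The learner may differ from stage to stage. Examples are empirical risk minimization over any class with a fixed tie-breaking rule, Bayesian updating, nearest neighbors, and any deep network refitted from a fixed initialization by freshly shuffled SGD. Some restriction is necessary, since a learner that freezes after the first batch is perfectly consistent on all its errors. Sec.~\ref{sec:warm} relaxes this one.

Let $\mathfrak S_n$ be the permutations of $[n]=\{1,\dots,n\}$, and let $\cyc(\sigma)$ be the partition of $[n]$ into the cycles of $\sigma$. For $p_1,\dots,p_n\in[0,1]$ and $p\in(0,1)$, put
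\begin{equation}\label{eq:Q}
Q_n(p_1,\dots,p_n)=\frac1{n!}\sum_{\sigma\in\mathfrak S_n}\prod_{C\in\cyc(\sigma)}p_{|C|},
\qquad
u_n(p)=\frac{p(p+1)\cdots(p+n-1)}{n!}.
\end{equation}
By the exponential formula, $Q_n$ is the coefficient of $z^n$ in $\exp(\sum_t p_tz^t/t)$, and $Q_n(p,\dots,p)=u_n(p)$. Also $u_n(p)\sim n^{p-1}/\Gamma(p)$ and $u_n(1/2)=\binom{2n}{n}4^{-n}$.

\myparagraph{Two examples suggest a universal law.}
An \emph{additive vote} predicts class $1$ when $\sum_{i\le t}\xi(Z_i)>0$, for a fixed real function $\xi$. A kernel vote with fixed bandwidth has this form. With $p_t=\PP(\hat y^t=1)$, the theorem of \citet{andersen1954} states that all checkpoints predict class $1$ with probability exactly $Q_T(p_1,\dots,p_T)$, for every data distribution.

The \emph{noisy nearest neighbor} copies the label of the training point closest to $x$. Suppose that distances have no ties and that each training label, independently of the inputs, is wrong for $x$ with probability $p$. The nearest point changes at stage $t$ with probability $1/t$, independently over $t$ \citep{renyi1962}. So all checkpoints are wrong with probability
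\begin{equation}\label{eq:nn}
p\prod_{t=2}^T\Big(1-\frac{1-p}{t}\Big)=u_T(p).
\end{equation}

\myparagraph{Quantitative analysis.}
The standard tool for nested samples is the bound $\sqrt{s/t}$ on the correlation between symmetric statistics of the first $s$ and the first $t$ observations (see \citealp{dembo2001}). Used step by step, as for a walk on an expander, it gives decay of order $T^{-(1-p)/2}$. This is only the square root of the rate in Eq.~(\ref{eq:nn}).

For $T=2$ the exact answer can be found by hand. Let $a_1,a_2,a_{12}\in[0,1]$ be the conditional error probabilities after training on the first batch, the second batch, and both. Since $a_1+a_2-1\le a_1a_2$,
\[
a_1a_{12}+a_2a_{12}\le a_{12}+a_1a_2 .
\]
Taking expectations bounds the probability of two errors by $Q_2$. The left side lists the orders in which two batches can arrive, and the right side lists the cycle decompositions of two points. We now prove this comparison for any number of batches.

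\section{Bounding Consistent Errors: the Chain--Cycle Inequality}

\subsection{Chains and Cycles}

\begin{theorem}\label{thm:cc}
For every function $a$ from the nonempty subsets of $[n]$ to $[0,1]$,
\begin{equation}\label{eq:cc}
\sum_{\sigma\in\mathfrak S_n}\ \prod_{t=1}^n a\big(\{\sigma(1),\dots,\sigma(t)\}\big)
\ \le\
\sum_{\sigma\in\mathfrak S_n}\ \prod_{C\in\cyc(\sigma)}a(C).
\end{equation}
\end{theorem}

Thus any set family contains at most as many maximal chains as there are permutations with all their cycles in the family. The proof uses the freedom to order a Poincar\'e--Birkhoff--Witt basis arbitrarily. Steps 1 and 2 below reprove the classical facts about this basis that we need \citep{reutenauer1993}.

\begin{proof}
No set appears twice in any product in Eq.~(\ref{eq:cc}). The difference of the two sides is therefore affine in each value $a(S)$, and it suffices to treat $a$ with values in $\{0,1\}$. Call $S$ \emph{bad} if $a(S)=0$. Fix a total order $\prec$ on the nonempty subsets of $[n]$ in which all bad sets come first.

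We work with real noncommutative polynomials in the letters $1,\dots,n$, and write $[v,w]=vw-wv$. Let $V$ be the span of the words that use each letter exactly once, so $\dim V=n!$. For nonempty $B\subseteq[n]$, let $\Lie(B)$ be the span of all iterated brackets that use each letter of $B$ exactly once and no other letter. A single letter counts as a bracket. Every element of $\Lie(B)$ is a linear combination of orderings of $B$.

\emph{Step 1: $\Lie(B)$ is spanned by $(|B|-1)!$ brackets.}
Let $b=\min B$. By antisymmetry, any bracket on $B$ equals $\pm[\cdots[[b,w_1],w_2],\dots,w_m]$ for some brackets $w_i$. Repeated use of the Jacobi identity $[v,[w,w']]=[[v,w],w']-[[v,w'],w]$ turns it into a combination of such expressions in which every $w_i$ is a letter. There are $(|B|-1)!$ of these, and we call them \emph{standard}.

\emph{Step 2: a basis of $V$.}
An \emph{ordered product} is $\ell_1\cdots\ell_r$, where $B_1\prec\dots\prec B_r$ partition $[n]$ and $\ell_i$ is a standard bracket on $B_i$. A given partition carries $\prod_i(|B_i|-1)!$ ordered products. This is also the number of permutations whose cycles form that partition. In total there are $n!$ ordered products.

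We claim that their span contains every product $v_1\cdots v_r$ with $v_i\in\Lie(B_i)$, where the $B_i$ partition $[n]$ and come in any order. Use induction on $r$, the case $r=1$ being Step 1. Exchanging adjacent factors $v_i,v_{i+1}$ changes the product by a product of $r-1$ factors, because $[v_i,v_{i+1}]\in\Lie(B_i\cup B_{i+1})$. By induction we may thus sort the factors according to $\prec$, and then expand each by Step 1. This proves the claim. Every word is such a product with $r=n$. So the $n!$ ordered products span $V$, and hence they are linearly independent.

\emph{Step 3: counting dimensions.}
Let $W\subseteq V$ be spanned by the words having a prefix whose set of letters is bad. If an ordered product has a bad block, then its first block $B_1$ is bad, by the choice of $\prec$. Every word in its expansion begins with an ordering of $B_1$, so the product lies in $W$. Linear independence gives
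\[
\#\{\text{permutations with a bad cycle}\}\le\dim W=\#\{\text{words with a bad prefix}\}.
\]
Subtracting both sides from $n!$ yields Eq.~(\ref{eq:cc}).
\end{proof}

\subsection{Theoretical Guarantee}

A chain of sets is a training history, and a partition is an ensemble on disjoint data. Informally, our main theorem says that the history is never more likely than the ensemble to be unanimous in any given answer.

\begin{definition}
The \emph{cycle ensemble} draws a uniform $\sigma\in\mathfrak S_T$. For each $C\in\cyc(\sigma)$, it independently runs the learner of stage $|C|$ on the batches $(Z_i)_{i\in C}$ and obtains a prediction $\hat y^C$. Its expected number of members is $\sum_{t\le T}1/t\approx\ln T$.
\end{definition}

\begin{theorem}\label{thm:main}
Let training be order-free, and let $E_1,\dots,E_T$ be any fixed sets of labels, for example the wrong labels for $x$.
\begin{enumerate}
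\item[(a)] For arbitrary fixed batches presented in uniformly random order,
\[
\PP(\hat y^t\in E_t\text{ for all }t)\le\PP(\hat y^C\in E_{|C|}\text{ for all }C\in\cyc(\sigma)).
\]
\item[(b)] For i.i.d.\ batches, with $p_t=\PP(\hat y^t\in E_t)$,
\begin{equation}\label{eq:main}
\PP(\hat y^t\in E_t\text{ for all }t)\le Q_T(p_1,\dots,p_T)\le\frac1T\exp\Big(\sum_{t<T}\frac{p_t}{t}\Big).
\end{equation}
\item[(c)] Over all order-free learners and data distributions with $p_t\le p$ for every $t$, the maximum of the probability in (b) is exactly $u_T(p)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given the batches, let $a(S)$ be the probability that the learner of stage $|S|$, run on $(Z_i)_{i\in S}$, predicts a label in $E_{|S|}$. This is well defined because training is order-free. Dividing Eq.~(\ref{eq:cc}) by $T!$ gives (a).

For (b), take expectations over the batches. By exchangeability, each product on the left of Eq.~(\ref{eq:cc}) has expectation $\PP(\hat y^t\in E_t\text{ for all }t)$. The factors of each product on the right depend on disjoint batches, so the product has expectation $\prod_Cp_{|C|}$. This proves the first inequality. Differentiating the generating function of $Q_n$ gives
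\[
TQ_T=\sum_{k=1}^Tp_kQ_{T-k}\le\sum_{j=0}^{T-1}Q_j,\qquad Q_0=1.
\]
The $Q_j$ with $j<T$ are among the nonnegative coefficients of $\exp(\sum_{t<T}p_tz^t/t)$. Setting $z=1$ proves the second inequality.

For (c), $Q_T$ is nondecreasing in each argument, and Eq.~(\ref{eq:nn}) attains $u_T(p)$.
\end{proof}

Part (c) with $p=1/2$ is Eq.~(\ref{eq:half}). Part (b) needs no hypothesis on the error probabilities and tolerates stages at which the learner is poor. If $\bar p$ is the average of $p_1,\dots,p_{T-1}$ with weights proportional to $1/t$, its right side is at most $2T^{\bar p-1}$. The proof does not use that the outputs are class labels, so the theorem also covers regression values and segmentation masks.

The result can be stated without reference to a true label. Define the \emph{reproducibility} of a label by $\rho(y)=\max_t\PP(\hat y^t=y)$.

\begin{corollary}\label{cor:rep}
For every order-free learner and every $p\in(0,1)$,
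\[
\PP\big(c=1\text{ and }\rho(\hat y^T)\le p\big)\le\prod_{t=2}^T\Big(1-\frac{1-p}t\Big).
\]
For $p=1/K$, equality holds for the nearest-neighbor rule with uniformly random labels.
\end{corollary}

\begin{proof}
Apply Thm.~\ref{thm:main}(b) with $E_t=\{y\}$ and sum over the labels with $\rho(y)\le p$. For a permutation with $r$ cycles, bound all factors but one by $p$. The remaining factor sums over $y$ to at most $1$. The average of $p^{r-1}$ over permutations is $u_T(p)/p$. Equality follows from Eq.~(\ref{eq:nn}), applied to each label.
\end{proof}

\myparagraph{Predictions that sometimes change.}
Many samples are not perfectly consistent. The next theorem bounds every binomial moment of the number of wrong checkpoints.

\begin{theorem}\label{thm:agree}
Let training be order-free, let $\PP(\hat y^t\in E)\le p$ for all $t$, and put $N=\#\{t:\hat y^t\in E\}$. Then
\begin{align}
\EE\binom Nk&\le\binom Tk u_k(p) &&(1\le k\le T),\label{eq:mom}\\
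\PP\big(N\ge(1-\delta)T\big)&\le 2p\,(4\delta)^{1-p} &&(\tfrac1{2T}\le\delta\le\tfrac12).\label{eq:tail}
\end{align}
\end{theorem}

The right sides of Eq.~(\ref{eq:mom}) are the binomial moments of a $\mathrm{Binomial}(T,B)$ variable with $B\sim\mathrm{Beta}(p,1-p)$. This is the discrete generalized arcsine law. It is the law of $N$ for an additive vote with all $p_t=p$ \citep{andersen1954}, such as one with shifted Cauchy steps. So Eq.~(\ref{eq:mom}) is sharp for all $k$ at once.

Now take $E$ to be the wrong labels and $p=1/2$. A wrong final prediction with agreement $g\ge1-\delta$ forces $N\ge(1-\delta)T$, so it occurs with probability at most $2\sqrt\delta$. For a vote with continuous symmetric steps, the left side of Eq.~(\ref{eq:tail}) tends to $\frac2\pi\arcsin\sqrt\delta$ as $T\to\infty$. Hence at $p=1/2$, Eq.~(\ref{eq:tail}) is tight within a factor $\pi$. The proof, in Append.~\ref{app:agree}, merges the batches between $k$ random checkpoints and applies Thm.~\ref{thm:cc} to the merged groups.

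\myparagraph{The number of flips.}
We turn to the score $c$ itself. The next theorem says that a sample on which the learner is truly undecided must flip, and how often.

\begin{theorem}\label{thm:flips}
Let training be order-free, with $\PP(\hat y^t=y)\le p$ for all $t$ and $y$. Put $m=\lfloor\log_2T\rfloor+1$. For every integer $0\le k\le m$,
\[
\PP(F\le k)\le(eK)^{k+1}\binom mk\,T^{p-1}.
\]
For the nearest-neighbor rule with uniformly random labels, where $p=1/K$, we have
\[
\PP(F\le k)\sim\frac{((1-p)\ln T)^k}{k!\,\Gamma(1+p)}\,T^{p-1}
\]
for fixed $k$ as $T\to\infty$, and $F/\ln T\to1-p$ in probability.
\end{theorem}

The proof is in Append.~\ref{app:flips}. The order $T^{p-1}(\log T)^k$ is thus optimal, and the critical number of flips is $\Theta(\log T)$. Since $\binom mk\le(em/k)^k$, an undecided sample is polynomially unlikely to flip fewer than $b\log T$ times, for a small $b=b(K,p)>0$. On the other hand, pure noise can have $c=1-O(\log T/T)$. So $c$ cannot in general be read as a probability, which agrees with the finding of \citet{li2023} that it works better as a ranking target than as a regression target.

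The flip count also ignores when the flips occur. A learner that is right until stage $T-1$ and then tosses a coin has $F\le1$, yet it ends wrong half of the time. To certify the \emph{final} label of a sample that has flipped, one should use the agreement $g$ and Thm.~\ref{thm:agree}.

\section{Application}

We apply the bounds to selective classification, and then to training that does depend on the order of the data.

\subsection{Selective Classification with Unlabeled Data}

Let $(X,Y)$ be a test pair independent of training. Its distribution may differ from the training distribution. Define
\[
p(X,Y)=\max_t\PP\big(\hat y^t(X)\ne Y\mid X,Y\big),\qquad
\beta=\PP\big(p(X,Y)>\tfrac12\big),\qquad
\varphi=\PP\big(c(X)<1\big).
\]
Here $\beta$ is the mass of systematic errors. No label-free bound can omit such a term, since a constant classifier never flips. The quantity $\varphi$ is the expected fraction of held-out \emph{unlabeled} samples that flip at least once. All probabilities include the randomness of training.

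\begin{corollary}\label{cor:sel}
Let training be order-free and put $u=u_T(1/2)$. For $\frac1{2T}\le\delta\le\frac14$,
\[
\PP(\hat y^T\ne Y,\ c=1)\le\beta+\frac{2u}{1-2u}\,\varphi,
\qquad
\PP(\hat y^T\ne Y,\ g\ge1-\delta)\le\beta+\frac{4\sqrt\delta}{1-2u}\,\varphi .
\]
\end{corollary}

\begin{proof}
Condition on a pair with $0<p=p(X,Y)\le1/2$, and let $\varphi_X$ be its probability of flipping. Since $u_T(p)/p$ increases with $p$, all checkpoints are wrong with probability at most $2up$. If some checkpoint is wrong, then either all are wrong or there is a flip. Hence $p\le2up+\varphi_X$, that is, $p\le\varphi_X/(1-2u)$. The two events in the statement have conditional probability at most $2up$ and, by Eq.~(\ref{eq:tail}), at most $4p\sqrt\delta$. Now average over the pair. Pairs with $p=0$ contribute nothing, and pairs with $p>1/2$ contribute at most $\beta$.
\end{proof}

With $T=300$, the first factor is below $0.07$. In expectation, there are then fewer than $7$ non-systematic errors among the consistent samples for every $100$ samples that flip, whatever the model. The factor is optimal up to a multiple of $2$: the nearest-neighbor rule on fair binary labels has $\beta=0$, $\varphi=1-2u$, and consistent errors of mass $u$.

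\subsection{Warm-Started Training}\label{sec:warm}

A checkpoint usually starts from the weights of the previous one. We therefore allow arbitrary dependence on the order of recent batches and on the content of old ones. Only the order of old batches must be forgotten. Let $(\mathcal F_t)$ be a filtration such that $Z_t$ and $\hat y^t$ are $\mathcal F_t$-measurable, and fix a set of labels $E$.

\begin{definition}
Training \emph{forgets order} with lag $L\ge1$ and defect $\varepsilon$ if, for each $1\le s\le T-L$, there is a symmetric function $b_s=b_s(Z_1,\dots,Z_s)\in[0,1]$ with
\[
b_s\le\PP(\hat y^{s+L}\in E\mid\mathcal F_s)\le b_s+\varepsilon .
\]
\end{definition}

For example, let each stage run SGD from the current state on the new batch and a shuffled replay buffer of all earlier ones. Suppose that resetting the state at time $s$ to a fixed value changes the probability above by at most $\varepsilon/2$. The probability after the reset is symmetric in $Z_1,\dots,Z_s$. Subtracting $\varepsilon/2$ from it and taking the positive part gives a valid $b_s$.

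\begin{theorem}\label{thm:warm}
Suppose training forgets order with lag $L\le T/2$ and defect $\varepsilon$, and $\PP(\hat y^t\in E)\le p$ for all $t$. Let $N=\#\{t:\hat y^t\in E\}$, $\delta\ge0$ and $\delta'=4\delta+\varepsilon+\frac{4L}T\ln\frac TL$. If $\delta'\le1/2$, then
\[
\PP\big(N\ge(1-\delta)T\big)\le2p\,(4\delta')^{1-p}+\frac LT .
\]
\end{theorem}

The optimal exponent $1-p$ therefore survives warm starts. The proof is in Append.~\ref{app:warm}.

The experiments of \citet{li2023} run many epochs over one labeled set. That protocol fits this section if the set is held fixed and $Z_t$ is the shuffling and augmentation of epoch $t$. The probabilities then refer only to the randomness of the optimizer. This restriction is unavoidable in general, because an optimizer that has converged never flips, however unlucky its training set was.

\section{Conclusion}

We have found the exact worst-case probability that checkpoints on growing data are consistently wrong, over all order-free learners and all distributions. It is the value that Sparre Andersen found for random walks. The same inequality controls agreement with the final prediction, the number of flips, and selective error in terms of unlabeled data. These guarantees concern accidental errors and leave systematic ones undetected. For warm starts they rest on a forgetting condition, which we have not verified for any particular deep network. Doing so is the natural next step.

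\appendix
\section{Appendix}

Append.~\ref{app:agree} proves the moment and tail bounds of Thm.~\ref{thm:agree}.

\noindent Append.~\ref{app:flips} proves the flip count bounds of Thm.~\ref{thm:flips}.

\noindent Append.~\ref{app:warm} proves the warm start bound of Thm.~\ref{thm:warm}.

\subsection{Detailed proof of Thm.~\ref{thm:agree}}\label{app:agree}

Below, $I_k$ is a uniform $k$-element subset of $[n]$, independent of everything else.

\begin{lemma}\label{lem:mom}
Let $Z_1,\dots,Z_n$ be i.i.d., and let $b_t=b_t(Z_1,\dots,Z_t)\in[0,1]$ be symmetric functions with $\EE b_t\le p$. Then $\EE\prod_{t\in I_k}b_t\le u_k(p)$ for $1\le k\le n$.
\end{lemma}

\begin{proof}
Encode a set $\{t_1<\dots<t_k\}$ by its gaps $d_i=t_i-t_{i-1}$, where $t_0=0$, and write $M(d_1,\dots,d_k)=\EE\prod_ib_{t_i}$. The gaps of $I_k$ are uniform over the positive integer vectors with sum at most $n$. In particular, their law is invariant under permutations.

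Fix a gap vector $d$, and choose disjoint sets $G_1,\dots,G_k\subseteq[n]$ with $|G_i|=d_i$. For nonempty $S\subseteq[k]$, put $G_S=\bigcup_{i\in S}G_i$ and $a(S)=b_{|G_S|}((Z_j)_{j\in G_S})$. Apply Thm.~\ref{thm:cc} on $[k]$ and take expectations. By exchangeability, the term of $\sigma$ on the left has expectation $M(d_{\sigma(1)},\dots,d_{\sigma(k)})$. By independence, the term of $\sigma$ on the right has expectation at most $p^{|\cyc(\sigma)|}$. Hence
\[
\frac1{k!}\sum_{\sigma\in\mathfrak S_k}M(d_{\sigma(1)},\dots,d_{\sigma(k)})\le u_k(p).
\]
Averaging over the gaps of $I_k$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $w_1,\dots,w_n\in[0,1]$ be random variables with $\EE\prod_{t\in I_k}w_t\le u_k(p)$ for $1\le k\le n$. Then for $\frac1{2n}\le\delta\le\frac12$,
\[
\PP\Big(\frac1n\sum_{t=1}^nw_t\ge1-\delta\Big)\le2p\,(4\delta)^{1-p}.
\]
\end{lemma}

\begin{proof}
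Take $k=\lfloor1/(2\delta)\rfloor$, so that $1\le k\le n$, $k\delta\le1/2$ and $2/(k+1)\le4\delta$. We have $\prod_{t\in I_k}w_t\ge1-\sum_{t\in I_k}(1-w_t)$. On the event in question, the average of this product over $I_k$ is therefore at least $1-k\delta\ge1/2$. By Markov's inequality, the event has probability at most $2u_k(p)$. Convexity gives $1-\frac{1-p}t\le(1+\frac1t)^{-(1-p)}$, so
\[
u_k(p)=p\prod_{t=2}^k\Big(1-\frac{1-p}t\Big)\le p\Big(\frac2{k+1}\Big)^{1-p}\le p\,(4\delta)^{1-p}.\qedhere
\]
\end{proof}

To prove Thm.~\ref{thm:agree}, let $n=T$, $w_t=\one\{\hat y^t\in E\}$ and $b_t=\PP(\hat y^t\in E\mid Z_1,\dots,Z_T)$. Since training is order-free, $b_t$ is a symmetric function of $Z_1,\dots,Z_t$, and
\[
\EE\binom Nk\Big/\binom Tk=\EE\prod_{t\in I_k}w_t=\EE\prod_{t\in I_k}b_t .
\]
Lemma~\ref{lem:mom} gives Eq.~(\ref{eq:mom}), and Lemma~\ref{lem:tail} then gives Eq.~(\ref{eq:tail}). \qed

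\subsection{Detailed proof of Thm.~\ref{thm:flips}}\label{app:flips}

Partition $[T]$ into the $m$ ranges $[2^i,2^{i+1})\cap[T]$, $0\le i<m$. The sum of $1/t$ over each range is at most $1$. If $F\le k$, we can mark exactly $k$ ranges so that every $t$ with $\hat y^t\ne\hat y^{t-1}$ lies in a marked range. The unmarked ranges form at most $k+1$ maximal intervals, and the prediction is constant on each of them.

There are at most $\binom mkK^{k+1}$ ways to choose the marked ranges and a label for each of these intervals. Fix one choice. Let $E_t$ contain all labels if $t$ is in a marked range, and only the chosen label otherwise. Then $\sum_{t<T}p_t/t\le p(1+\ln T)+k$. By Eq.~(\ref{eq:main}), the history matches this choice with probability at most $e^{k+1}T^{p-1}$. A union bound proves the first claim.

For the nearest-neighbor rule, the nearest point changes at stage $t$ independently with probability $1/t$. Each new label differs from the current one with probability $1-p$, regardless of the past. So $F$ is a sum of independent Bernoulli variables with means $r_t=(1-p)/t$, $2\le t\le T$. Chebyshev's inequality gives $F/\ln T\to1-p$ in probability. Moreover,
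\[
\PP(F=k)=\prod_{t=2}^T(1-r_t)\sum_{2\le t_1<\dots<t_k\le T}\ \prod_{i=1}^k\frac{r_{t_i}}{1-r_{t_i}} .
\]
The first product equals $u_T(p)/p\sim T^{p-1}/\Gamma(1+p)$. The ratios $r_t/(1-r_t)$ sum to $(1-p)\ln T+O(1)$ and have a bounded sum of squares. For fixed $k$, the sum in the display is therefore asymptotic to $((1-p)\ln T)^k/k!$. The terms $\PP(F=j)$ with $j<k$ are of lower order. \qed

\subsection{Detailed proof of Thm.~\ref{thm:warm}}\label{app:warm}

Let $n=T-L\ge T/2$. For $1\le s\le n$, put $J_s=\one\{\hat y^{s+L}\notin E\}$ and $r_s=\EE[J_s\mid\mathcal F_s]$. Then $1-b_s\le r_s+\varepsilon$ and $\EE b_s\le p$. Also,
\[
\EE[e^{-J_s}\mid\mathcal F_s]=1-(1-e^{-1})r_s\le e^{-r_s/2}.
\]
Since $J_s$ is $\mathcal F_{s+L}$-measurable, successive conditioning shows that $\EE\exp\sum_s(r_s/2-J_s)\le1$ when $s$ runs over one residue class modulo $L$. H\"older's inequality over the $L$ classes gives
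\[
\EE\exp\Big(\frac1L\sum_{s=1}^n\big(r_s/2-J_s\big)\Big)\le1 .
\]
Outside an event of probability at most $L/T$, we therefore have $\sum_sr_s\le2\sum_sJ_s+2L\ln(T/L)$. If in addition $N\ge(1-\delta)T$, then $\sum_sJ_s\le\delta T$, and
\[
\frac1n\sum_{s=1}^n(1-b_s)\le\varepsilon+\frac{2\delta T+2L\ln(T/L)}n\le\delta' .
\]
Finally, $\delta'\ge(4\ln2)/T\ge1/(2n)$. By Lemmas~\ref{lem:mom} and~\ref{lem:tail} with $w_s=b_s$, the last display holds with probability at most $2p(4\delta')^{1-p}$. \qed

\end{document}
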